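# Generating any fixed number of facets of the 0–1 knapsack polyhedron in linear time from sorted weights

Claude

*Autonomous unpublished manuscript*

**Keywords:** 0–1 integer programming; Knapsack problem; Facet; Lifting; Extended formulation.

**Abstract.** Kianfar, Kianfar and Rafiee generate one facet of a 0–1 knapsack polyhedron with $n$ sorted weights in $O(n)$ time. We extend this guarantee to any prescribed number $K$ of facets. Given sorted weights, our deterministic method returns $K$ distinct nontrivial facets or, if fewer exist, the complete linear description. It uses $O(Kn)+2^{O(K\log K)}$ arithmetic operations. Its first stage uses only $O(Kn)+K^{O(1)}$ operations. That stage either finds $K$ facets, or shows that the variables form at most $K^2$ interchangeable groups and determines an exact extended formulation of size $O(Kn^2)$. As a consequence, the 0–1 knapsack problem can be solved in time polynomial in the input size and the number of facets of its polyhedron.

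## 1. Introduction

Each row of a 0–1 program defines a knapsack set, and the facets of its convex hull are a standard source of cutting planes; see [1] for a survey. Balas [2], Hammer et al. [3] and Wolsey [4] characterized the facets with 0–1 coefficients and studied the lifting of minimal covers. Zemel [5] lifted a minimal cover of size $s$ to a facet in $O(ns)$ time. Escudero et al. [6] identified certain facets in $O(n\log n)$ time, and Prasad et al. [7] gave sufficient conditions for sequence-independent lifting to yield a facet. Chen and Dai [8] proved that sequential lifting is NP-hard when down-lifting is allowed. Chen and Zhu [9] proved that recognizing a facet is $D^p$-complete. Weismantel [10] obtained complete descriptions for special ranges of weights, and Hojny and Roy [11] separated lifted covers in polynomial time when the number of distinct weights is fixed. The work closest to ours is that of Kianfar et al. [12]. Their method needs no initial cover, runs in $O(n)$ time on sorted weights, and returns one facet or an implicit equality.

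A cut generator usually needs more than one facet. Repeating a lifting procedure gives no guarantee, because different covers and sequences may lead to the same facet and some facets are not lifted covers. It also cannot tell when no facet is left. We give a method that, for sorted weights and any $K$, returns $K$ distinct nontrivial facets or all of them in $O(Kn)+2^{O(K\log K)}$ operations. The case $K=1$ recovers the guarantee of [12]. For every fixed $K$ the method runs in linear time, recognizes the knapsack polyhedra with fewer than $K$ nontrivial facets, and describes them completely. The exponential term arises only when the variables form at most $K^2$ interchangeable groups. We know of no earlier method that guarantees a prescribed number of facets for an arbitrary knapsack in linear time.

Several of our tools are known. We use sequential lifting [13,14], and Lemma 1 adapts the proximity argument of [15,16] to sorted lists. The covers called roofs below go back to Bradley et al. [17]; in voting theory they are the shift-minimal winning coalitions [18]. Searching repeatedly for a point that the current list does not explain is standard in the identification of Boolean functions [19] and in facet enumeration [20]. Our extended formulation is the flow model of a threshold decision diagram [21]. The new ingredient is that each obstacle to a fast computation, namely a large lifting coefficient, a complicated roof or a long list of roofs, can itself be converted into $K$ facets.

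## 2. Facet generation method

### 2.1. Setting and results

Let $N=\{1,\dots,n\}$ and

$$X=\Big\{x\in\{0,1\}^n:\sum_{j\in N}a_jx_j\le b\Big\},\qquad P=\operatorname{conv}(X), \tag{1}$$

where the data are rational, $b\ge a_1\ge\dots\ge a_n>0$ and $\sum_j a_j>b$. The sorted "$\ge$" form of [12] reduces to this form in $O(n)$ time. One complements the variables and deletes those whose weight exceeds the capacity, since they are fixed. If the remaining items fit together, the hull is a cube. Unsorted weights cost an additional $O(n\log n)$. We count arithmetic operations and comparisons.

We identify sets with their incidence vectors and write $a(Y)=\sum_{j\in Y}a_j$. We write $Y+j$ and $Y-j$ for insertion and deletion, and $\triangle$ for symmetric difference. A set is a *pack* if $a(Y)\le b$ and a *cover* otherwise. The shortest initial segment of a cover that is still a cover is a minimal cover.

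A facet is *nontrivial* if it is not defined by $x_j\ge0$ or $x_j\le1$. Since $P$ is full-dimensional and down-closed, a nontrivial facet has nonnegative coefficients and a positive right-hand side. Let $\varphi$ be the number of nontrivial facets.

Put $c_i(Y)=|Y\cap[1,i]|$. We say that $Y$ *dominates* $C$, written $Y\succeq C$, if $c_i(Y)\ge c_i(C)$ for all $i$. Equivalently, $|Y|\ge|C|$ and, for each $l\le|C|$, the $l$th smallest index of $Y$ is at most that of $C$. In that case $a(Y)\ge a(C)$. A *roof* is a cover that dominates no other cover. Every roof is a minimal cover.

The method has two stages. The first collects roofs until it has $K$ of them or has them all. In the latter case, the second stage adds facets one at a time, each cutting off a point that satisfies the earlier ones. We say that the method *finishes* as soon as it holds $K$ distinct nontrivial facets.

**Proposition 1.** *For the set (1) and any integer $K\ge1$, the first stage uses $O(Kn)+K^{O(1)}$ operations. It returns either $K$ distinct nontrivial facets, or the list of all roofs, which then has fewer than $K$ members. In the second case:*

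*(a) $N$ splits into at most $K^2$ intervals such that $P$ is invariant under permutations within each interval;*

*(b) $P$ has an extended formulation of size $O(Kn^2)$, which can be built in time polynomial in $n$ and $K$.*

**Proposition 2.** *For the set (1) and any integer $K\ge1$, the two stages return $\min\{K,\varphi\}$ distinct nontrivial facets in $O(Kn)+2^{O(K\log K)}$ operations. Their left-hand coefficients are integers not exceeding $(K+2)!$. If fewer than $K$ facets are returned, these and the bounds $0\le x\le1$ describe $P$.*

Throughout, we use the estimate $f\cdot(\log n)^{O(1)}\le f^2+O(n)$.

### 2.2. Lifting

**Lemma 1.** *Suppose that items are given in at most $L$ lists, each sorted by weight and supplied with prefix sums. Suppose that all items of a list have the same profit in $\{0,\dots,L\}$. For any capacity $r\ge0$, a most profitable set of weight at most $r$ can be found, as an initial segment of each list, in $(L\log n)^{O(1)}$ operations.*

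**Proof.** Discard the lists of profit zero and read the others from light to heavy. Order all items by nonincreasing ratio of profit $p_j$ to weight, breaking ties by list and then by position. Let $G$ be the longest initial segment of this order that fits. The weight of the segment ending at a given item is found by one binary search per list. Hence $G$ is found with $O(L^2\log^2n)$ operations.

Let $Y$ be an optimal set that minimizes $|Y\triangle G|$. The linear programming bound gives $0\le p(Y)-p(G)<L$. Give the items of $Y\setminus G$ the value $p_j$ and those of $G\setminus Y$ the value $-p_j$. Add up these values, taking a negative one whenever the current sum is positive and one is available, and a positive one otherwise. All partial sums lie in $(-L,L]$.

If $|Y\triangle G|\ge2L$, two partial sums coincide. There are then nonempty sets $A\subseteq G\setminus Y$ and $B\subseteq Y\setminus G$ of equal profit, and the ratio order gives $a(A)\le a(B)$. So $(Y\setminus B)\cup A$ is optimal and closer to $G$, a contradiction.

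Thus some optimal set takes an initial segment of each list whose length differs from that in $G$ by less than $2L$. A dynamic program that stores the least weight for each change in profit finds it in $L^{O(1)}$ operations. $\square$

A *seed* consists of a partition $N=S\cup U\cup Z$, with $U+j$ a pack for each $j\in S$, and a nontrivial facet $\pi x\le\pi_0$, with integer coefficients, of

$$P_S=\operatorname{conv}\{Y\subseteq S: U\cup Y\text{ is a pack}\}.$$

Thus $U$ is fixed at one and $Z$ at zero. Put $\sigma=\pi(S)$.

We first release the items of $U$ by decreasing index, and then those of $Z$ by increasing index. An item $j\in U$ receives the least $\alpha_j$ for which adding $\alpha_j(1-x_j)$ to the right-hand side gives a valid inequality. An item $j\in Z$ receives the greatest $\alpha_j$ for which adding $\alpha_jx_j$ to the left-hand side gives a valid inequality.

At every step the restricted polyhedron is full-dimensional in its free variables. By the sequential lifting theorem [13,14], each step therefore yields a facet of that polyhedron. The result is the *lifted facet* $\alpha x\le\beta$ of $P$. It is integral and nontrivial, with $\alpha_j=\pi_j$ on $S$ and $\beta=\pi_0+\alpha(U)$.

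A minimal cover $C$ gives a seed with $\sigma=2$: take $S=\{i,j\}\subseteq C$, $U=C\setminus S$ and $x_i+x_j\le1$. We denote its lifted facet by $F(C)$.

**Lemma 2.**

*(a) In the order of release, the coefficients on $U$ are nondecreasing and at most $\sigma-\pi_0$, and those on $Z$ are nonincreasing.*

*(b) If $1\notin Z$, no coefficient on $Z$ exceeds $\alpha_1$.*

*(c) $F(C)$ has coefficient one on $C$ and right-hand side $|C|-1$.*

**Proof.** (a) When $j$ is released, there is a tight pack $Y$ in which $x_j$ has its new value and all unreleased variables have their old values. This pack remains tight afterwards. Let $j'$ be the next item. If $j,j'\in U$, then $Y-j'+j$ is a pack, so $\alpha_j\le\alpha_{j'}$. If $j,j'\in Z$, then $Y-j+j'$ is a pack, so $\alpha_{j'}\le\alpha_j$. For $j\in U$ we also have $\beta=\alpha(Y)\le\sigma+\alpha(U)-\alpha_j$, which gives the bound.

(b) The facet obtained after releasing $U$ is not $x_1\ge0$, so it has a tight pack $Y\subseteq S\cup U$ containing item 1. For $j\in Z$, the set $Y-1+j$ is a pack. Hence $\alpha_j\le\alpha_1$.

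(c) For $u\in U$, part (a) gives $\alpha_u\le1$. Since $C-u$ is a pack, $2+\alpha(U)-\alpha_u\le1+\alpha(U)$, so $\alpha_u\ge1$. $\square$

**Lemma 3.** *Given a seed, one can do one of the following:*

*(i) compute its lifted facet, with all coefficients at most $K\sigma$, in $O(n)+(K\sigma)^{O(1)}$ operations;*

*(ii) compute $K$ distinct nontrivial facets with 0–1 coefficients in $O(Kn)+(K\sigma)^{O(1)}$ operations.*

**Proof.** Compute prefix sums of the weights along $U$ and along $Z$. By Lemma 2(a), each of these sequences splits into groups of consecutive items with equal coefficients. We compute one group at a time.

The coefficient $v$ of the next item is obtained from one knapsack optimization over the free items. The next $h$ items all receive $v$ if and only if releasing them together with coefficient $v$ gives a valid inequality. Necessity is clear. For sufficiency, proceed by induction along these items: validity bounds each coefficient by $v$ on one side, and monotonicity bounds it by $v$ on the other. A binary search on $h$, with one optimization per test, therefore finds the group.

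We perform these optimizations by Lemma 1. The lists are the groups and the single items of $S$ with positive coefficient. There are at most $\sigma+1$ groups in $U$. So in $O(n)+\sigma^{O(1)}$ operations we obtain the coefficients on $U$, a tight pack $T\subseteq S\cup U$, and the first coefficient $\gamma$ on $Z$ (put $\gamma=0$ if $Z=\emptyset$). If $\gamma\le K\sigma$, there are at most $K\sigma+1$ groups in $Z$, and we obtain (i).

Suppose that $\gamma>K\sigma$. By Lemma 2(a,b), item 1 belongs to $Z$, and so $\alpha_1=\gamma$. All coefficients on $T$ are at most $\sigma$. For every $H\subseteq T$ with $|H|\le K$, the set $(T\setminus H)+1$ thus violates the lifted facet and is a cover.

Start with $H=\emptyset$ and repeat the following $K$ times. Take a minimal cover $C$ in $(T\setminus H)+1$, and add one item of $C-1$ to $H$. Each such $C$ contains item 1 because $T$ is a pack, and it contains another item because $a_1\le b$. The $K$ covers are distinct.

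By Lemma 2(b,c), each $F(C)$ has 0–1 coefficients, so it is computed as in case (i). The pack $T$ contains $C-1$, which already attains the right-hand side of $F(C)$. Hence the coefficients on $T\setminus C$ vanish, and the support of $F(C)$ meets $T+1$ exactly in $C$. The $K$ facets are therefore distinct. $\square$

### 2.3. The first stage

A *run* of a set is a maximal interval of consecutive indices contained in it.

**Lemma 4.**

*(a) A roof dominated by a given cover can be found in $O(n)$ operations.*

*(b) Distinct roofs $C$ have distinct facets $F(C)$.*

*(c) From a roof with more than $K$ runs, one obtains in $O(Kn)$ operations $K$ minimal covers $D$ with distinct facets $F(D)$.*

**Proof.** (a) Pass to the shortest initial segment $y_1<\dots<y_m$ that is a cover, and put $z_{m+1}=n+1$. For $l=m,\dots,1$, let $z_l$ be the largest index below $z_{l+1}$ for which $\{y_1,\dots,y_{l-1},z_l,\dots,z_m\}$ is a cover. The index $y_l$ qualifies, so $z_l\ge y_l$. A single downward scan finds all the $z_l$.

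Suppose that $C=\{z_1,\dots,z_m\}$ dominates a different cover $C'$. Then $|C'|=m$, since otherwise the pack $\{y_1,\dots,y_{m-1}\}$ would dominate $C'$. Let $l$ be the last place at which the two sets differ, and let $z'_l$ be the element of $C'$ there. Then $z_l<z'_l<z_{l+1}$. The set $\{y_1,\dots,y_{l-1},z'_l,z_{l+1},\dots,z_m\}$ dominates $C'$ and is a cover, contrary to the choice of $z_l$.

(b) Each inequality $F(C)$ is integral and has a coefficient equal to one. Two such inequalities thus define the same facet only if they are identical. Any $\beta+1$ items of the support form a cover. The last $\beta+1$ items of the support are dominated by $C$, so they equal $C$. Hence $F(C)$ determines $C$.

(c) There are at least $K$ indices $u\in N$ with $u\notin C$ and $u+1\in C$. For $K$ of them, let $D_u$ be the shortest initial segment of $C-(u+1)+u$ that is a cover. It contains $u$, since otherwise it would be a proper subset of $C$.

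Suppose that $u<v$ and $F(D_u)=F(D_v)$. The common support contains $D_u$ and $D_v$, and $D_v$ contains both $u+1$ and $v$. Thus $D_u-u+(u+1)$ consists of $\beta+1$ items of the support and is a cover. It lies in $C$, so it equals $C$. Then $C-(u+1)+v$ also consists of $\beta+1$ items of the support. It is a cover different from $C$ and dominated by $C$, a contradiction. $\square$

Let $\mathcal R$ be a list of fewer than $K$ roofs, each with at most $K$ runs. Call a set *explained* if it dominates a member of $\mathcal R$. Explained sets are covers.

The right ends of all runs, together with $0$ and $n$, are the *breakpoints* $0=d_0<\dots<d_t=n$. The intervals $(d_{s-1},d_s]$ are the *blocks*, and $t\le K^2$. Since $c_i(C)$ increases by one at each step of a run and is constant between runs,

$$Y\succeq C\iff c_d(Y)\ge c_d(C)\ \text{ for every right end }d\text{ of a run of }C. \tag{2}$$

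Let the *tail* $C^{k}$ be $C$ without its first $k$ elements, so that $c_i(C^k)=\max\{0,c_i(C)-k\}$. Comparing counts shows that, for $A\subseteq[1,i]$ and $B\subseteq(i,n]$,

$$A\cup B\succeq C\ \Longrightarrow\ C^{|A|}\subseteq(i,n],\quad B\succeq C^{|A|},\quad A\cup C^{|A|}\succeq C. \tag{3}$$

**Lemma 5.** *Given the prefix sums of the weights, $K^{O(1)}$ operations suffice to find an unexplained cover, as a union of intervals, or to establish that none exists.*

**Proof.** For each breakpoint $i$, let $V_i$ consist of $i$ and the numbers

$$c_d(C)-1+\max\{0,i-d\}, \tag{4}$$

where $C\in\mathcal R$ and $d$ is a right end of a run of $C$. Then $|V_i|\le K^2$. Call $A\subseteq[1,d_s]$ *canonical* if it meets each block in an initial segment and $c_i(A)\in V_i$ for all breakpoints $i\le d_s$.

We first show that if there is an unexplained cover $Y$, then there is a canonical one. By (2), each $C\in\mathcal R$ has a right end $d$ with $c_d(Y)<c_d(C)$. For $0\le i\le n$, let $h(i)$ be the minimum of $i$ and the numbers (4) for these chosen pairs $(C,d)$. Then $h(0)=0$ and all increments of $h$ are $0$ or $1$, so $h(i)=c_i(Y^*)$ for a set $Y^*$. Each term of the minimum is at least $c_i(Y)$, so $Y^*\succeq Y$ and $Y^*$ is a cover. It is unexplained because $h(d)<c_d(C)$ for each chosen pair. It is canonical because $h$ is concave on each $[d_{s-1},d_s]$.

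We now build lists $\mathcal L_s$ of canonical subsets of $[1,d_s]$, starting with $\mathcal L_0=\{\emptyset\}$. The candidates for $\mathcal L_s$ are the canonical extensions of members of $\mathcal L_{s-1}$. For a candidate $A$, put

$$\mathcal T(A)=\{C^{|A|}: C\in\mathcal R,\ C^{|A|}\subseteq(d_s,n],\ a(A)+a(C^{|A|})>b\}.$$

If $A\cup W$ is unexplained for some $W\in\mathcal T(A)$, return it. Otherwise, for every $B\subseteq(d_s,n]$,

$$A\cup B\text{ is explained}\iff B\succeq W\text{ for some }W\in\mathcal T(A). \tag{5}$$

The forward implication follows from (3), and the converse from transitivity of dominance.

Among the candidates with the same $|A|$ and the same $\mathcal T(A)$, keep only a heaviest one. By (5), substituting it for the initial part of a canonical unexplained cover gives another canonical unexplained cover. By induction, if an unexplained cover exists and none has been returned, then $\mathcal L_t$ contains one. So we finally test the members of $\mathcal L_t$.

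For fixed $|A|$, the families $\mathcal T(A)$ are nested according to $a(A)$, so at most $K$ different families occur. Hence $|\mathcal L_s|\le K^3$. All sets involved are unions of $O(K^2)$ intervals, and each test takes $K^{O(1)}$ operations. $\square$

**Proof of Proposition 1.** Start with $\mathcal R=\emptyset$. While Lemma 5 finds an unexplained cover, use Lemma 4(a) to find a roof that it dominates. This roof is new. If it has more than $K$ runs, finish by Lemmas 4(c) and 3. Otherwise add it to $\mathcal R$, and if now $|\mathcal R|=K$, finish by Lemmas 4(b) and 3. There are at most $K$ rounds, and case (ii) of Lemma 3 occurs at most once because it finishes the method. The total cost is $O(Kn)+K^{O(1)}$.

If the method does not finish, the covers are exactly the explained sets, and $\mathcal R$ lists all roofs. By (2), whether a set is a cover depends only on how many items it has in each block. This proves (a).

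For (b), let $\Omega_i$ consist of $\infty$ and the weights of those tails of members of $\mathcal R$ that lie in $(i,n]$, the empty tail included. Then $|\Omega_i|=O(Kn)$. For $A\subseteq[1,i]$, let $w_i(A)$ be the least $w\in\Omega_i$ with $w>b-a(A)$. For every $B\subseteq(i,n]$,

$$A\cup B\text{ is a cover}\iff a(B)\ge w_i(A). \tag{6}$$

Indeed, if $A\cup B$ is a cover, it dominates some $C\in\mathcal R$, and (3) gives $a(B)\ge a(C^{|A|})\ge w_i(A)$. The converse is immediate.

Extend $A$ to $A'\subseteq[1,i+1]$ by setting $x_{i+1}=\xi\in\{0,1\}$. Applying (6) to the tails in $(i+1,n]$, with item $i+1$ added if $\xi=1$, gives

$$w_{i+1}(A')=\min\{w\in\Omega_{i+1}: w+\xi a_{i+1}\ge w_i(A)\}.$$

This rule defines an acyclic network with nodes $(i,w)$, $w\in\Omega_i$, and two arcs, labeled $\xi=0$ and $\xi=1$, leaving each node with $i<n$. The paths from $(0,w_0(\emptyset))$ to $(n,\infty)$ correspond exactly to the packs. Every unit flow between these nodes is a convex combination of paths. So $P$ is the image of the unit flow polytope when $x_{i+1}$ is taken to be the flow on the arcs labeled one that leave level $i$. The network has $O(Kn^2)$ arcs. $\square$

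**Corollary 1.** *Linear optimization over $P$, separation from $P$ and recognition of its facets can be performed in time polynomial in the input size and $\varphi$.*

**Proof.** Run the first stage with $K=1,2,4,\dots$ until it returns the roofs. This happens at the latest when $K$ first exceeds $\varphi$. Optimization is then a longest path problem in the network above. A polynomial optimization algorithm also gives polynomial algorithms for separation and for the dimension of a face [22]. $\square$

### 2.4. The second stage

Suppose that the first stage returned all roofs. Then $K\ge2$, since a roof exists. Split every block with at most $K$ items into single items, and leave the other blocks whole. This gives at most $K^3$ intervals, which we call *parts*.

Let $\mathcal F$ be a list of fewer than $K$ nontrivial facets. Assume that their coefficients are integers at most $(K+2)!$ and are constant on each part. Let $Q$ be the set of points of $[0,1]^n$ that satisfy them. Both $P$ and $Q$ are invariant under permutations within parts.

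**Lemma 6.** *In $O(n)+2^{O(K\log K)}$ operations one can establish that $Q=P$, or find a point of $Q\setminus P$ with at most $K$ fractional coordinates.*

**Proof.** Suppose that $Q\ne P$. Since $P\subseteq Q$, a vertex of $Q$ lies in $P$ if and only if it is a pack. The graph of $Q$ is connected, so $Q$ has an edge $[T,z]$ in which $T$ is a pack and $z\notin P$.

Let $S$ be the support of $z-T$. In the relative interior of this edge, exactly $n-|S|$ bounds are tight, and the tight constraints have rank $n-1$. Hence $|S|\le|\mathcal F|+1\le K$. By symmetry, we may assume that $S$ meets each part in an initial segment. For the rest of this proof, make each item of $S$ a part of its own.

Call a pack $T^*$ a *substitute* for $T$ if:

1. $T^*\cap S=T\cap S$;
2. the same members of $\mathcal F$ are tight at $T^*$ and at $T$;
3. $T^*\triangle S$ is a cover whenever $T\triangle S$ is a cover.

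Let $Q(T^*)$ be the face of $Q$ on which the variables outside $S$ agree with $T^*$. We claim that, for a substitute $T^*$, this face has a vertex that is not a pack.

By conditions 1 and 2, the tangent cone of $Q(T^*)$ at $T^*$ equals that of $Q(T)$ at $T$. So $Q(T^*)$ has an edge leaving $T^*$ in the direction $z-T$. If its other end were a pack, that pack would be $T^*\triangle S$. The point $z$ would then lie on the segment from $T$ to $T\triangle S$. By condition 3 both ends of this segment would be packs, contradicting $z\notin P$. This proves the claim.

We next show how to find a substitute. Introduce a variable $y_i$, standing for the count $c_i$, at each right end $i$ of a part, and put $y_0=0$. Let $G$ be the polytope defined by the following constraints.

- For each part $(i,i']$, require $0\le y_{i'}-y_i\le i'-i$. For the items of $S$, fix this difference at its value in $T$.
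- For each $C\in\mathcal R$, choose a right end $d$ of a run of $C$ with $c_d(T)<c_d(C)$, and require $y_d\le c_d(C)-1$.
- If $T\triangle S$ is a cover, choose a roof $C$ that it dominates. At every right end $d$ of a run of $C$, require $y_d+c_d(S\setminus T)-c_d(S\cap T)\ge c_d(C)$.

The count vector of $T$ lies in $G$. The constraints are bounds and difference constraints with integer right-hand sides, so $G$ is integral. An integer point of $G$ defines a set by taking an initial segment of each part. By (2), this set is a pack satisfying conditions 1 and 3. Consequently, each member of $\mathcal F$, written in the variables $y$, is valid for $G$.

Let $I\subseteq\mathcal F$ consist of the members tight at $T$. A member outside $I$ is tight either nowhere on $G$, or on a face of $G$ that misses the count vector of $T$. In the second case, some inequality defining $G$ is tight on that whole face and strict at $T$. Choose one such inequality for each such member, and tighten all the chosen inequalities by one unit.

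The resulting polytope $G'$ is integral and contains the count vector of $T$. No member of $\mathcal F\setminus I$ is tight anywhere on it. A vertex of $G'$ that maximizes the sum of the left-hand sides in $I$ is tight for all of $I$, because $T$ is. This vertex gives a substitute.

The method does not know $T$, so it tries all the choices made above:

| Choice | Number of possibilities |
|---|---|
| $S$ and $T\cap S$ | at most $(K^3+1)^K\,2^K$ |
| One right end for each roof | at most $K^K$ |
| The roof dominated by $T\triangle S$, if any | at most $K$ |
| $I$ | at most $2^K$ |
| The inequalities to tighten | $K^{O(K)}$ |

For each combination, it solves a linear program of encoding size $(K\log n)^{O(1)}$. If the program is feasible, an optimal vertex gives a pack $T^*$. The method then lists the vertices of $Q(T^*)$, which is defined by at most $3K$ inequalities in at most $K$ variables, and tests with prefix sums whether each is a pack.

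Any vertex that fails the test is a point of the required kind. If none fails for any combination, the argument above shows that $Q=P$. The cost is $2^{O(K\log K)}(\log n)^{O(1)}$, plus $O(n)$ to write down the point. $\square$

**Proof of Proposition 2.** If the first stage finishes, its facets have coefficients at most $2K$ and we are done. Otherwise start with $\mathcal F=\emptyset$ and apply Lemma 6. If $Q=P$, then $\mathcal F$ contains every nontrivial facet and we stop.

If not, we have a point $z\in Q\setminus P$. Let $S$, $U$ and $Z$ be the sets of its fractional, unit and zero coordinates. We construct a seed with $\sigma\le K\cdot K!$ whose lifted facet cuts off $z$.

Suppose first that $U$, or $U+j$ for some $j\in S$, is a cover. A minimal cover $D$ inside that set has $z(D)>|D|-1$. So $F(D)$ cuts off $z$, and its seed has $\sigma=2$.

Otherwise, $S\ne\emptyset$, the polytope $P_S$ is full-dimensional, and the restriction $z_S$ lies outside $P_S$. Solve

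$$\max\{\pi z_S:\ \pi\in\mathbb R^S,\ \pi(Y)\le1\text{ for all }Y\subseteq S\text{ such that }U\cup Y\text{ is a pack}\}.$$

This program has at most $2^K$ constraints, which include $\pi_j\le1$ for all $j\in S$. Since $z_S>0$, it has an optimal vertex. Its value exceeds one, because $z_S$ violates a nontrivial facet of $P_S$.

An optimal vertex is tight at $|S|$ linearly independent 0–1 points, so it defines a facet of $P_S$. This facet is violated by $z_S$ and is therefore nontrivial. By Cramer's rule it can be scaled to an integral inequality $\pi x\le\pi_0$ with coefficients at most $K!$. We take this as the seed. Its lifted facet satisfies $\alpha z-\beta=\pi z_S-\pi_0>0$.

Now apply Lemma 3. Either the method finishes, or we obtain a facet with coefficients at most $K^2\cdot K!\le(K+2)!$. This facet is not in $\mathcal F$, because it cuts off $z\in Q$.

Suppose that its coefficients are not constant on some part $B$. Then $|B|>K$. Choose $u,v\in B$ with $\alpha_u\ne\alpha_v$. For each $w\in B-u$, exchange $\alpha_w$ with $\alpha_u$ if the two differ, and with $\alpha_v$ otherwise. Each exchange gives a facet by Proposition 1(a), and different exchanges alter different pairs of coefficients. Taking $K$ of them finishes the method in $O(Kn)$ operations.

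If the coefficients are constant on all parts, add the facet to $\mathcal F$. Finish if $|\mathcal F|=K$, and otherwise repeat.

There are at most $K$ rounds. Apart from a single finishing step, which may cost a further $O(Kn)$, each takes $O(n)+2^{O(K\log K)}$ operations. This gives the stated bound. $\square$

## 3. Conclusion

For sorted weights, the linear-time guarantee of one facet extends to any fixed number of facets, and the method returns the complete description when the facets run out. The term $O(Kn)$ is the size of $K$ inequalities written in full. If more than $K^2$ variables are pairwise non-interchangeable, the first stage alone finds $K$ facets in $O(Kn)+K^{O(1)}$ operations. The same stage shows that a knapsack problem whose polyhedron has polynomially many facets can be solved in polynomial time, even when those facets are not given.

The facets are not chosen to separate a prescribed point, and we have not tested the method computationally. We leave open whether the term $2^{O(K\log K)}$ can be replaced by a polynomial in $K$. By Proposition 1, this question needs to be settled only for knapsacks with fewer than $K$ roofs.
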